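# Latent Bandits Are Learnable with Polynomially Many Samples, Without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that serves users with hidden intents has to infer the intent while it acts. Existing guarantees for learning such a policy either assume that the latent states can be told apart, or need a sample size exponential in the number of states or in the horizon. We show that neither is necessary. In a contextual bandit with $L$ latent states, $K$ actions and episodes of length $H$, we learn an $\epsilon$-optimal history-dependent policy from $\tilde O(\mathrm{poly}(L,K,H)\,C/\epsilon^2)$ episodes, where $C$ is the complexity of a single state's model. The states may be arbitrarily close, rare or unidentifiable. The main tool is a logging policy under which every history-dependent policy has a nearly unbiased estimator of polynomial range. This logging policy must itself be learned, since any policy fixed in advance needs superpolynomially many episodes. We extend the result to hidden change-points driven by a Markov chain. We also show that latent MDPs, which are exponentially hard with one rollout per hidden task, have polynomial sample complexity with two.

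## 1 Introduction

A visitor to a recommender system arrives with a purpose that the system cannot see, responds to a few recommendations, and then leaves or turns to something else. The best recommendation depends on what earlier responses revealed, and some recommendations are worth making mainly for what they will reveal. The system has to learn this behavior from many short, unlabeled sessions.

Hong et al. (2021) formulated off-policy optimization for such environments, using a piecewise-constant latent state. They split the log by estimated state, learn one policy per state, and switch among these policies online. Their guarantee needs an oracle that labels almost all rounds correctly. They construct one when segments are long and every change shifts the value of the logging policy by a detectable amount. Their best method in experiments fits a hidden Markov model (HMM), and they leave it without a guarantee.

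Other work also relies on distinguishable states, through separation or rank conditions (Zhou et al., 2021; Liu et al., 2022; Li and Stoltz, 2026). Without such conditions the known bounds are exponential, even if the state is fixed within each episode and there are no contexts. The best bound that we know is $\mathrm{poly}(K)+\mathrm{poly}(L,H)^{\min(L,H)}$ episodes (Kwon et al., 2022). In the closely related reward-mixing MDPs, superpolynomial dependence on $L$ is unavoidable (Kwon et al., 2023).

We prove that latent bandits have sample complexity polynomial in all parameters, with the optimal rate $\epsilon^{-2}$ (Theorem 2). We never recover the states. Instead, we look for linear identities among the outcomes of different policies that hold approximately in every state. An episode can verify such an identity, because running two half-length experiments in the same episode measures its mean squared error. Polynomially many experiments then suffice to evaluate all policies (Theorem 1).

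The method also gives guarantees when change-points are hidden (Theorem 3) and for latent MDPs with two rollouts per task (Theorem 4). We depart from the protocol of Hong et al. (2021) in two ways. The latent states are random, and the learner may revise its logging policy between episodes. Theorem 5 shows that the latter is necessary. All results concern sample complexity, and our algorithms are not computationally efficient.

## 2 Background

Let $\mathcal X$ be a finite set of contexts, $\mathcal A=[K]$ a set of $K\ge2$ actions, and $\mathcal R\subset[0,1]$ a finite set of rewards. An *environment* $\theta$ consists of a distribution over contexts and a reward distribution for each context and action. One round produces an observation $y=(x,a,r)$.

A *policy* of length $h$ chooses each of $h$ actions at random, given the current context and all earlier observations. We write $\mu^\pi_\theta$ for the law of the history $\tau=(y_1,\dots,y_h)$ when $\pi$ runs in $\theta$. The one-round policy that acts uniformly is $U$. Juxtaposition, as in $\pi\pi'$, means running $\pi$ and then running $\pi'$ from an empty history. Short policies are padded with uniform rounds whose outcomes are ignored.

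Off-policy evaluation estimates the value of a target policy from histories logged by another policy. Inverse propensity scoring (IPS) does this by multiplying importance weights over rounds. For a history-dependent target and uniform logging, the weights can be as large as $K^h$.

## 3 Setting

A *prior* is a finitely supported distribution over environments. An *$L$-prior* has at most $L$ atoms. For a prior $Q$ and a function $f$ of the environment, we write
$$Q^\pi=\mathbb E_{\theta\sim Q}\,\mu_\theta^\pi,\qquad Q(f)=\mathbb E_{\theta\sim Q}f(\theta),\qquad \|f\|_Q^2=Q(f^2).$$

The truth is an unknown $L$-prior $P$, which puts weight $w_z$ on environment $\theta_z$. In each episode a latent state $z\sim w$ is drawn and kept hidden, and the learner acts in $\theta_z$ for $H\ge2$ rounds. Training and deployment episodes have the same length. The value $V(\pi)$ is the expected average reward under $P^\pi$. A policy is *$\epsilon$-optimal* if its value is within $\epsilon$ of the maximum over all policies of length $H$.

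The learner knows $L$, or an upper bound on it. We cover two cases.

- If the environments $\theta_z$ belong to a known finite class $\Theta$, let $C=1+\log|\Theta|$. Our bounds then do not depend on $|\mathcal X|$ or $|\mathcal R|$.
- If the environments are unrestricted, let $C=K|\mathcal X||\mathcal R|$.

We make no other assumption on $P$.

## 4 Off-Policy Evaluation

A *test* of length $h$ is a policy $\pi$ of length $h$ together with a *statistic* $g$ that maps histories to $[-1,1]$. We regard it as the function
$$t(\theta)=\sum_\tau\mu_\theta^\pi(\tau)g(\tau),$$
and denote the set of these tests by $\mathcal T_h$. The product of two tests is a test: run the two policies in turn and multiply the statistics.

Consequently, if $f$ is a linear combination of tests of length at most $H/2$, then $P(f^2)$ can be measured. When it is small, $f$ is small in every latent state of non-negligible weight, because the errors of different states cannot cancel.

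### 4.1 Logging Policy

Fix $\lambda\in(0,1)$. Let $d$ be the smallest positive integer with $(3/2)^d>(1+d/\lambda)^L$, so that $L<d=O(L\log(2L/\lambda))$. Set $\gamma=\lambda/(3d)$ and $\ell=\lfloor H/2\rfloor$.

Algorithm 1 builds a list of policies from a guess $Q$ of the prior. The guess may have any number of atoms, which will let us use a posterior mixture as $Q$. In step 3, a list of tests stands for the list of their policies, and juxtaposed lists stand for all concatenations.

> **Algorithm 1: Designs of a prior $Q$**
>
> 1. Let $F_0=(1)$. For $h=1,\dots,\ell$, start with an empty list $F_h$. While $|F_h|<d$ and some $t\in\mathcal T_h$ satisfies
> $$\min_\alpha\ \Big\|t-\sum_{\phi\in F_h}\alpha_\phi\phi\Big\|_Q^2+\lambda\|\alpha\|_2^2>\lambda,\tag{1}$$
> append such a $t$ to $F_h$.
> 2. For $0\le j\le H-1$, let $B_j$ list the products $\phi\phi'$ with $\phi\in F_{\lfloor j/2\rfloor}$ and $\phi'\in F_{\lceil j/2\rceil}$.
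> 3. Return the list $\mathcal D(Q)$ of the following policies, called *designs*:
>    - (a) $F_h^+F_h^+$ for $1\le h\le\ell$, where $F_h^+=F_h\cup UF_{h-1}$;
>    - (b) $B_{H-1-j}\,U\,B_j$ for $0\le j\le H-1$;
>    - (c) $B_{H-j}\,B_j$ for $1\le j\le H-1$.

There are $N\le4Hd^4$ designs, counted with repetition. The *logging policy of $Q$* draws an index $i\in[N]$ uniformly, runs design $i$, and records $(i,\tau)$.

We say that $P$ *matches* $Q$ if $\|P^\pi-Q^\pi\|_1\le\gamma$ for every $\pi\in\mathcal D(Q)$. We call $Q$ *admissible* if there is an $L$-prior $R_0$ such that $Q$ is a finite mixture of $L$-priors $R$, each with $\|R^{UU}-R_0^{UU}\|_1\le\gamma$. Admissibility is only needed to avoid a dependence on the number of possible observations.

### 4.2 An Estimator of Polynomial Range

Our first result says that the tests in $B_j$ approximately determine the outcome of every policy of length $j$. The proofs for this section are in Appendix A.

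**Lemma 1.** *Let $Q$ be admissible and matched by some $L$-prior. There is a function $\mathcal E\ge0$ with the following properties.*

*(i) For every $j\le H-1$ and every policy $\pi$ of length $j$, there are signed measures $(\nu_b)_{b\in B_j}$, determined by $Q$ and $\pi$, such that $\|\nu_b\|_1\le1$ and*
$$\Big\|\mu_\theta^\pi-\sum_{b\in B_j}b(\theta)\,\nu_b\Big\|_1\le\mathcal E(\theta)\quad\text{for all }\theta.$$

*(ii) Every $L$-prior $P$ that matches $Q$ satisfies $P(\mathcal E^2)\le28H^2K^2d^4\lambda$.*

A direct use of Lemma 1 gives a bias of order $\sqrt\lambda$, and hence a sample size of order $\epsilon^{-4}$. We do better by approximating both the past and the future at each round, so that the two errors multiply.

**Theorem 1.** *Let $Q$ and $\mathcal E$ be as in Lemma 1. For every test $t\in\mathcal T_H$ there is a function $\hat g(i,\tau)$, determined by $Q$ and $t$, such that $|\hat g|\le4KHd^4$ and*
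$$|t(\theta)-\mathbb E_\theta\,\hat g|\le2H\mathcal E(\theta)^2\quad\text{for all }\theta.$$
*Here the expectation is over one episode of the logging policy of $Q$ in $\theta$. Under any $L$-prior that matches $Q$, the bias of $\hat g$ is therefore at most $56H^3K^2d^4\lambda$.*

Taking the statistic to be the average reward gives an estimator of $V(\pi)$ for every history-dependent $\pi$, all from the same log. Its range is $\tilde O(KHL^4)$, compared with $K^H$ for IPS.

**Corollary 1.** *If two $L$-priors $P$ and $\hat P$ match the same admissible $Q$, then $\|P^\pi-\hat P^\pi\|_1\le115H^3K^2d^4\lambda$ for every policy $\pi$ of length at most $H$.*

## 5 Optimization and Deployment

### 5.1 Off-Policy Optimization

It remains to find a guess that the truth matches. We repeatedly log with the designs of the current guess and update the guess by Bayes' rule. A guess that is not matched predicts its own log poorly, and this cannot happen often.

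We work over a finite set of candidates. For each $\zeta\in(0,1]$, rounding gives a known set $\mathcal M$ of $L$-priors with $\log|\mathcal M|=O(LC\log(LHC/\zeta))$ that contains some $P'$ satisfying
$$P'^\pi\ge e^{-\zeta}P^\pi\ \text{ pointwise},\qquad\text{and hence}\qquad\|P'^\pi-P^\pi\|_1\le2\zeta,\tag{2}$$
for all policies of length at most $H$ (Appendix B). The *posterior mixture* over a set of candidates weights each one in proportion to its likelihood on the earlier episodes of the current phase.

Let $\lambda$ be the largest power of $1/2$ with $115H^3K^2d^4\lambda\le\epsilon$. Take $\zeta=1/n$ and $\beta=4\log(e|\mathcal M|)+8\log(2/\delta)$, where $n$ is the smallest integer with $n\ge16\beta Hd^4/\gamma^2$.

> **Algorithm 2: Learning with revised logging**
>
> 1. Run $UU$ for $n$ episodes. Let $\bar Q$ be the average of the posterior mixtures over $\mathcal M$ formed before each episode. Keep the candidates $\mathcal V=\{R\in\mathcal M:\|R^{UU}-\bar Q^{UU}\|_1\le\gamma/2\}$.
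> 2. For $k=1,\dots,n$, let $Q_k$ be the posterior mixture over $\mathcal V$, and run the logging policy of $Q_k$ for one episode.
> 3. Let $\mathrm{err}_k(R)$ be the average of $\|R^\pi-Q_k^\pi\|_1^2$ over $\pi\in\mathcal D(Q_k)$. Return $\hat P\in\arg\min_{R\in\mathcal V}\sum_k\mathrm{err}_k(R)$ and an optimal policy $\hat\pi$ for $\hat P$.

The following is our main result. It is proved in Appendix B.

**Theorem 2.** *For any $L$-prior $P$ and any $\epsilon,\delta\in(0,1)$, Algorithm 2 uses*
$$\tilde O\!\left(\frac{K^4H^7L^{14}\,\big(LC+\log(1/\delta)\big)}{\epsilon^2}\right)$$
*episodes. With probability at least $1-\delta$, we have $\|\hat P^\pi-P^\pi\|_1\le\epsilon$ for all policies $\pi$ of length $H$, and $\hat\pi$ is $\epsilon$-optimal.*

The rate $\epsilon^{-2}$ cannot be improved, even for one state and two actions. We have not optimized the other exponents. The benchmark is the best policy that knows $P$, so the guarantee accounts for inferring the latent state during deployment.

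### 5.2 Hidden Change-Points

Now let the latent state change at unobserved times. It follows a Markov chain that is unaffected by the actions, with transition matrix
$$\Phi=(1-p)I+p\Lambda.$$
The rate $p\in(0,1/100]$ is known and the stochastic matrix $\Lambda$ is unknown. This covers every chain that keeps its state with probability at least $1-p$ in each round.

The learner runs independent sessions whose lengths it chooses. Each starts from the same stationary distribution $w$ of $\Phi$. Values and $\epsilon$-optimality refer to a session of $H$ rounds. Let $S=\lceil2pH+\log(8/\epsilon)\rceil$, which is a high-probability bound on the number of stationary segments in such a session.

**Theorem 3.** *An $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from the following expected number of rounds.*

*(i) If every row of $\Lambda$ equals $w$, then $\mathrm{poly}(K,L,H,C,1/\epsilon,\log(1/\delta))$ rounds suffice.*

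*(ii) For arbitrary $\Lambda$, $(KLHS)^{O(S)}\,\mathrm{poly}(C,\log(1/\delta))$ rounds suffice.*

Part (i) is the standard change-point model in which the state is redrawn at each change. Its bound is polynomial however many changes occur. In part (ii), the exponent depends on the number of changes and the accuracy, and not on the number of states. Neither part assumes that changes are detectable, or that any emission matrix has full rank.

The proof, in Appendix C, inserts idle rounds to make the chain move faster relative to the policy. It then extrapolates to a chain that does not move, where Section 4 applies.

### 5.3 Extension to Latent MDPs

Finally, let each of the $L$ environments be an arbitrary MDP with state space $\mathcal X$, $K$ actions, rewards in $\mathcal R$ and horizon $m$. All MDPs have the same start state, and a random start can be modeled by one extra step. An episode consists of $k$ rollouts in the same hidden MDP, so $H=km$.

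**Theorem 4.** *If $k\ge2$, the guarantees of Theorem 2 can be achieved with $\mathrm{poly}(L,|\mathcal X|,K,|\mathcal R|,H,1/\epsilon,\log(1/\delta))$ episodes.*

The proof is in Appendix D. For $k=1$, a number of episodes exponential in $L$ is necessary (Kwon et al., 2021), so the condition $k\ge2$ is sharp. Since $\hat P$ is accurate for every policy, training with two rollouts also yields a near-optimal policy for the one-rollout problem.

## 6 Limits of Fixed Logging

Algorithm 2 chooses its logging policy from data. No choice made in advance can replace it.

**Theorem 5.** *Let $m\ge5$, $L=2^m$, $K=L+2$ and $H=4m$, with one context and three suitable reward values. Suppose that $n$ episodes are logged by policies fixed in advance, each of which may depend on the history within its episode. If a learner returns a $1/(200H)$-optimal policy with probability at least $3/4$ for every $L$-prior, then*
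$$n\ge\frac12\left(\frac{L-H}{eH}\right)^m,$$
*which is $L^{\Omega(\log L)}$ as $m\to\infty$.*

On the same instances, Algorithm 2 needs $\mathrm{poly}(L)$ episodes. The proof is in Appendix E.

## 7 Related Work

**Latent bandits and MDPs.** The closest work is Kwon et al. (2022). They reduce the dimension using second moments and then match moments of order up to $\min(2L-1,H)$, which causes their exponential factor. Our first phase uses second moments in a similar way. For one-rollout latent MDPs, Kwon et al. (2024) obtain a bound with exponent $O(L)$, and Chen et al. (2024) study separated MDPs with long horizons. For bandits driven by an HMM, Zhou et al. (2021) and Li and Stoltz (2026) bound regret using spectral estimates under rank conditions. Zhang and Jiang (2025) evaluate history-dependent policies under revealing and coverage assumptions.

**Techniques.** Our proofs borrow several ideas.

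- Spanning sets of histories are used to learn HMMs from conditional queries by Kakade et al. (2023) and Liu and Moitra (2025). We have no such queries.
- Propagating linear relations through a positive semidefinite moment matrix is the idea behind flat extensions (Curto and Fialkow, 1996).
- The bound on the list lengths is an elliptical potential argument (Abbasi-Yadkori et al., 2011).
- Certifying a hypothesis from outside the model class goes back to query learning (Hegedüs, 1995). Pairing a design with online density estimation follows Foster et al. (2021).
- Appendix C uses minimum-distance tests (Yatracos, 1985) and a version of zero-noise extrapolation (Temme et al., 2017).

## 8 Conclusions

Latent states do not have to be identified in order to act near-optimally. With a learned logging policy, latent contextual bandits have polynomial sample complexity, as do their change-point version with independent redraws and latent MDPs with two rollouts. Three questions remain. Our exponents are large and surely loose. Our algorithms search over all tests and all candidate priors, and we do not know whether a planning oracle would make them efficient. Finally, Theorem 3(ii) is polynomial only when $pH$ and $1/\epsilon$ are bounded, and we have not determined its optimal exponent.

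## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- F. Chen, C. Daskalakis, N. Golowich, and A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920, 2024.
- R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 1996.
- D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- J. Hong, B. Kveton, M. Zaheer, Y. Chow, and A. Ahmed. Non-stationary off-policy optimization. *AISTATS*, 2021. arXiv:2006.08236.
- S. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.
- J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021. arXiv:2102.04939.
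- J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Tractable optimality in episodic latent MABs. *NeurIPS*, 2022. arXiv:2210.03528.
- J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Reward-mixing MDPs with a few latent contexts are learnable. *ICML*, 2023. arXiv:2210.02594.
- J. Kwon, S. Mannor, C. Caramanis, and Y. Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.
- Z. Li and G. Stoltz. A direct approach for handling contextual bandits with latent state dynamics. arXiv:2604.08149, 2026.
- A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.
- Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- K. Temme, S. Bravyi, and J. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 2017.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
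- Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134, 2025.
- X. Zhou, Y. Xiong, N. Chen, and X. Gao. Regime switching bandits. *NeurIPS*, 2021. arXiv:2001.09390.

## A Proofs for Off-Policy Evaluation

For $h\ge1$, let $\alpha(t)$ be the minimizer in (1) for the final list $F_h$, and let $\Pi_ht=\sum_{\phi\in F_h}\alpha_\phi(t)\phi$. Both are linear in $t$. Tests of length $0$ are constants, and for them we set $\alpha(t)=\Pi_0t=t$.

We first show that the lists approximately span all tests under $Q$.

**Lemma 2.** *If some $L$-prior matches $Q$, then $\|t-\Pi_ht\|_Q^2\le\lambda$ and $\|\alpha(t)\|_2\le1$ for all $h\le\ell$ and $t\in\mathcal T_h$. In particular, $|\Pi_ht|\le\sqrt d$ everywhere.*

*Proof.* The case $h=0$ is trivial. For $h\ge1$ it suffices to show that $|F_h|<d$, since then (1) fails for every $t$.

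Suppose that $F_h=(\phi_1,\dots,\phi_d)$, and let the $L$-prior $P$ match $Q$. The designs (a) give $|P(\phi_i\phi_j)-Q(\phi_i\phi_j)|\le\gamma$. For $f=\phi_k-\sum_{i<k}\alpha_i\phi_i$, it follows that
$$\|f\|_P^2\ge\|f\|_Q^2-\gamma d\,(1+\|\alpha\|_2^2).$$
Since $\phi_k$ satisfied (1) when it was appended, $\|f\|_P^2+\lambda'\|\alpha\|_2^2>\lambda'/2$ for every $\alpha$, where $\lambda'=4\lambda/3$.

View the $\phi_i$ as vectors of norm at most one in $L^2(P)$, a space of dimension at most $L$. Let $\Sigma_k=\lambda'I+\sum_{i<k}\phi_i\phi_i^\top$. The minimum of $\|f\|_P^2+\lambda'\|\alpha\|_2^2$ over $\alpha$ equals $\lambda'\phi_k^\top\Sigma_k^{-1}\phi_k$. Hence $\det\Sigma_{k+1}>\frac32\det\Sigma_k$, and
$$(3/2)^d\le\det(\Sigma_{d+1}/\lambda')\le(1+d/\lambda)^L.$$
This contradicts the choice of $d$. ∎

Next we control averages over one observation.

**Lemma 3.** *Let $Q$ be admissible and let $\pi$ be a one-round policy. Suppose that the functions $f_y$ satisfy $\|f_y\|_Q\le\sqrt\lambda$ and $|f_y|\le2\sqrt d$. Then $f(\theta)=\sum_y\mu_\theta^\pi(y)f_y(\theta)$ satisfies $\|f\|_Q\le4KL\sqrt\lambda$.*

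*Proof.* Let $W$ be the span of the vectors $\mu^U_\theta$ over the atoms $\theta$ of $R_0$. For any $\theta$, let $\omega(\theta)$ be the $\ell_1$ distance from $\mu_\theta^U$ to $W$.

Consider an atom $\theta$ of a component $R$ of $Q$. By duality, there is a $g$ with $|g|\le1$ that is orthogonal to $W$ and has mean $\omega(\theta)$ under $\mu^U_\theta$. The statistic $g(y_1)g(y_2)$ has mean zero under $R_0^{UU}$. Its mean under $R^{UU}$ is a weighted sum of squares, and so is at least $R(\{\theta\})\,\omega(\theta)^2$. Thus $R(\{\theta\})\,\omega(\theta)^2\le\gamma$. Summing over atoms and averaging over components gives $\|\omega\|_Q^2\le L\gamma$.

By Auerbach's lemma, $W$ has a basis $(v_i)$ with $\|v_i\|_1=1$ in which every $v\in W$ has coordinates of magnitude at most $\|v\|_1$. A point of $W$ nearest to $\mu^U_\theta$ has norm at most $2$. Its entries are therefore bounded by those of $\kappa=2\sum_i|v_i|$, which has total mass at most $2L$. Since $\mu_\theta^\pi\le K\mu_\theta^U$,
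$$|f(\theta)|\le K\sum_y\kappa(y)|f_y(\theta)|+2K\sqrt d\,\omega(\theta).$$
The triangle inequality gives $\|f\|_Q\le2KL\sqrt\lambda+2K\sqrt{dL\gamma}\le4KL\sqrt\lambda$. ∎

**Proof of Lemma 1.** Define
$$\eta_h(\theta)=\sup_{t\in\mathcal T_h}|t(\theta)-\Pi_ht(\theta)|,\qquad\eta=\max_{h\le\ell}\eta_h,\qquad\mathcal E=2\sqrt d\,\eta.$$
Note that $\eta_0=0$.

*Part (ii).* Fix $1\le h\le\ell$ and a test $t\in\mathcal T_h$ with policy $\pi$. Let $t_y\in\mathcal T_{h-1}$ be its continuation after a first observation $y$, so that $t(\theta)=\sum_y\mu_\theta^\pi(y)t_y(\theta)$. Define
$$s_t(\theta)=\sum_y\mu_\theta^\pi(y)\,\Pi_{h-1}t_y(\theta)-\Pi_ht(\theta).$$
Then
$$(t-\Pi_ht)(\theta)=s_t(\theta)+\sum_y\mu^\pi_\theta(y)\,(t_y-\Pi_{h-1}t_y)(\theta).\tag{3}$$
The last term is an average of errors at length $h-1$. So, pointwise,
$$\eta_h\le\eta_{h-1}+\sup_{t\in\mathcal T_h}|s_t|.\tag{4}$$
Equation (3) and Lemmas 2 and 3 also give $\|s_t\|_Q\le5KL\sqrt\lambda$.

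We now transfer this bound to $P$. For $y=(x,a,r)$ we have $\mu_\theta^\pi(y)=K\pi(a\mid x)\mu^U_\theta(y)$. Therefore
$$s_t=K\sum_{\phi\in F_{h-1}}u_\phi\,\phi-\sum_{\phi\in F_h}\alpha_\phi(t)\,\phi,$$
where $u_\phi$ is the test with policy $U$ and statistic $\pi(a\mid x)\alpha_\phi(t_y)$. This is a combination of tests with policies in $F_h^+$, and its absolute coefficients sum to at most $2Kd$. Expanding the square and using the designs (a),
$$\|s_t\|_P^2\le\|s_t\|_Q^2+4K^2d^2\gamma\le27K^2d^2\lambda.$$
Since $P$ has at most $L\le d$ atoms,
$$\Big\|\sup_t|s_t|\Big\|_P^2=\sum_z\sup_t\,w_zs_t(\theta_z)^2\le L\sup_t\|s_t\|_P^2\le27K^2d^3\lambda.$$
Summing (4) over $h\le H/2$ gives $\|\eta\|_P^2\le7H^2K^2d^3\lambda$, which proves (ii).

*Part (i).* Let $\pi$ have length $h\le\ell$. For $\phi\in F_h$, let $\nu^\pi_\phi(\tau)$ be the coefficient $\alpha_\phi$ of the function $\theta\mapsto\mu_\theta^\pi(\tau)$. Put $\tilde\mu_\theta^\pi=\sum_\phi\phi(\theta)\nu_\phi^\pi$. By linearity, $\sum_\tau g(\tau)\nu^\pi_\phi(\tau)=\alpha_\phi(t)$ for the test $t=(\pi,g)$. Maximizing over $g$ and using Lemma 2 gives
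$$\|\nu_\phi^\pi\|_1\le1,\qquad\|\tilde\mu_\theta^\pi\|_1\le\sqrt d,\qquad\|\mu_\theta^\pi-\tilde\mu_\theta^\pi\|_1\le\eta(\theta).\tag{5}$$

Now let $\pi$ have length $j\le H-1$. Split its history into parts $\tau$ and $\tau'$ of lengths $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$, both at most $\ell$. Its law is $\mu_\theta^\pi(\tau)\mu_\theta^{\pi_\tau}(\tau')$, where $\pi_\tau$ is the continuation after $\tau$. Replace the first factor by its approximation, and then the second. By (5), the $\ell_1$ error is at most $\eta+\sqrt d\,\eta\le\mathcal E$. The result has the required form, with $\nu_{\phi\phi'}(\tau,\tau')=\nu_\phi^\pi(\tau)\nu_{\phi'}^{\pi_\tau}(\tau')$. ∎

**Proof of Theorem 1.** Let $t$ have policy $\pi$. For $0\le j\le H-1$ and a history $\tau$ of length $H-j$, let $t_\tau\in\mathcal T_j$ be the continuation of $t$. Lemma 1(i) gives coefficients $c_b(\tau)\in[-1,1]$ such that
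$$\tilde t_\tau=\sum_{b\in B_j}c_b(\tau)\,b\qquad\text{satisfies}\qquad|t_\tau-\tilde t_\tau|\le\mathcal E.$$
For $j=0$ we take $\tilde t_\tau=t_\tau$. Define
$$A_j(\theta)=\sum_{|\tau|=H-j}\mu^\pi_\theta(\tau)\,\tilde t_\tau(\theta),$$
so that $A_0=t$.

For $\tau$ of length $H-1-j$, define
$$v_\tau(\theta)=\sum_y\mu_\theta^{\pi_\tau}(y)\,\tilde t_{\tau y}(\theta)=K\sum_{b\in B_j}u_{\tau,b}(\theta)\,b(\theta),$$
where $u_{\tau,b}$ is the test with policy $U$ and statistic $\pi(a\mid\tau,x)c_b(\tau y)$. Then $|v_\tau-t_\tau|\le\mathcal E$ and $A_{H-1}=v_\emptyset$. For $j\le H-2$,
$$A_j(\theta)-A_{j+1}(\theta)=\sum_{|\tau|=H-1-j}\mu_\theta^\pi(\tau)\,(v_\tau-\tilde t_\tau)(\theta),\qquad|v_\tau-\tilde t_\tau|\le2\mathcal E.$$

Apply Lemma 1(i) again, this time to the first $H-1-j$ rounds of $\pi$. Replacing $\mu_\theta^\pi$ by $\sum_{b'\in B_{H-1-j}}b'(\theta)\nu_{b'}$ changes the last sum by at most $2\mathcal E(\theta)^2$, and turns it into
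$$K\sum_{b'}\sum_{b\in B_j}b'\cdot\Big(\sum_\tau\nu_{b'}(\tau)u_{\tau,b}\Big)\cdot b\;-\;\sum_{b'}\sum_{b\in B_{j+1}}\Big(\sum_\tau\nu_{b'}(\tau)c_b(\tau)\Big)\,b'b.$$
Since $\|\nu_{b'}\|_1\le1$, the first parenthesis is a test with policy $U$ and the second is a number in $[-1,1]$. So each summand is at most $K$ times a test on a design of type (b) or (c). The same holds for the summands of $v_\emptyset$, and each entry of $\mathcal D(Q)$ is used at most once.

Now write $t=A_{H-1}+\sum_{j\le H-2}(A_j-A_{j+1})$. We obtain tests $t_i$ on the designs $i\in[N]$, with statistics $g_i$, such that
$$\Big|t-K\sum_{i=1}^Nt_i\Big|\le2H\mathcal E^2.\tag{6}$$
Take $\hat g(i,\tau)=NKg_i(\tau)$. The bound on the bias follows from Lemma 1(ii). ∎

**Proof of Corollary 1.** By (6), every $t\in\mathcal T_H$ satisfies
$$|P(t)-\hat P(t)|\le112H^3K^2d^4\lambda+2KN\gamma,$$
and $2KN\gamma\le3KHd^3\lambda$. Maximize over the statistic of $t$. ∎

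## B Proofs for Off-Policy Optimization

**The candidate set.** For an integer $q$, round a distribution $(v_i)$ on $k$ points to $v'_i=\lceil qv_i\rceil/\sum_j\lceil qv_j\rceil$. Then $v_i'\ge qv_i/(q+k)\ge e^{-k/q}v_i$, and there are at most $(q+1)^k$ possible results.

For a finite class, take all choices of $L$ environments and round the weights with $q=\lceil L/\zeta\rceil$. For unrestricted environments, also round every context and reward distribution, with $q=\lceil(L+H|\mathcal X|+H|\mathcal R|)/\zeta\rceil$. In both cases (2) and the stated bound on $\log|\mathcal M|$ follow.

The next lemma is a standard bound for Bayesian prediction.

**Lemma 4.** *Let $\mathcal V\subseteq\mathcal M$ contain a prior $P'$ that satisfies (2) with $\zeta=1/n$. In episode $k\le n$, let $Q_k$ be the posterior mixture over $\mathcal V$, and draw the policy $\pi_k$ from a distribution $\mathcal D_k$ determined by the past. With probability at least $1-\delta/2$,*
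$$\sum_{k=1}^n\mathbb E_{\pi\sim\mathcal D_k}\|P^\pi-Q_k^\pi\|_1^2\le\beta.$$

*Proof.* Let $\tau_k$ be the history in episode $k$, and let $Z_k=\big(Q_k^{\pi_k}(\tau_k)/P^{\pi_k}(\tau_k)\big)^{1/2}$. The product $\prod_kQ_k^{\pi_k}(\tau_k)$ is the average likelihood over $\mathcal V$. Hence (2) gives $\prod_kZ_k\ge(e|\mathcal M|)^{-1/2}$.

Let $\bar Z_k$ be the mean of $Z_k$ given the earlier episodes. The product $\prod_kZ_k/\bar Z_k$ has mean one. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_k(1-\bar Z_k)\le-\sum_k\log\bar Z_k\le\log(2/\delta)+\tfrac12\log(e|\mathcal M|)=\beta/8.$$
Finally, any two distributions satisfy $\|v-v'\|_1^2\le8\big(1-\sum_i\sqrt{v_iv_i'}\big)$, by Cauchy–Schwarz. ∎

**Proof of Theorem 2.** Apply Lemma 4 to step 1. By convexity, $\|P^{UU}-\bar Q^{UU}\|_1\le\sqrt{\beta/n}\le\gamma/4$ with probability at least $1-\delta/2$. Since $2/n\le\gamma/4$, (2) gives $P'\in\mathcal V$. Every member of $\mathcal V$ is within $\gamma$ of $P'$ under $UU$, so every $Q_k$ is admissible.

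Next apply Lemma 4 to step 2. With probability at least $1-\delta/2$, we have $\sum_k\mathrm{err}_k(P)\le\beta$. Then
$$\sum_k\mathrm{err}_k(\hat P)\le\sum_k\mathrm{err}_k(P')\le2\beta+2n(2/n)^2\le3\beta.$$
Hence some $k$ satisfies
$$\mathrm{err}_k(P)+\mathrm{err}_k(\hat P)\le4\beta/n\le\gamma^2/(4Hd^4).$$
There are at most $4Hd^4$ designs, so both $P$ and $\hat P$ match $Q_k$. Corollary 1 gives $\|\hat P^\pi-P^\pi\|_1\le\epsilon$ for all $\pi$. Average rewards lie in $[0,1]$, so all values under the two priors differ by at most $\epsilon/2$, and $\hat\pi$ is $\epsilon$-optimal.

For the sample size, note that $d=\tilde O(L)$, $1/\lambda=\tilde O(H^3K^2L^4/\epsilon)$ and $n=O(\beta Hd^6/\lambda^2)$. Also $\beta=\tilde O(LC+\log(1/\delta))$, because $\beta$ depends on $n$ only logarithmically. ∎

## C Proofs for Hidden Change-Points

Let $P$ be the prior with weights $w$. For a policy $\pi$ of length $h$ and a set $J\subseteq[h-1]$, consider a chain that starts from $w$, moves by $\Phi$ after the rounds in $J$, and stays fixed after all other rounds. Let $P_J^\pi(g)$ be the mean of a statistic $g$ when $\pi$ runs with this chain. In particular, $P_\emptyset^\pi=P^\pi$. The learner cannot run these processes, but it can estimate their means.

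**Lemma 5.** *Given $\pi$, $J$, $\xi\in(0,1)$ and a finite family $\mathcal G$ of statistics, all $P_J^\pi(g)$ with $g\in\mathcal G$ can be estimated within $\xi$, with probability at least $1-\delta$, from $h\,(2e^{ph}/\xi)^{O(1)}\log(2|\mathcal G|/\delta)$ rounds in expectation.*

*Proof.* After each round in $[h-1]\setminus J$, insert an independent geometric number of idle rounds, with mean $\rho\in[0,1]$. Hide these rounds from $\pi$. The transition matrix between the two adjacent rounds of $\pi$ becomes
$$\Phi_\rho=\sum_{j\ge0}\frac{\rho^j}{(1+\rho)^{j+1}}\Phi^{j+1}=\Phi\,\big(I+\rho(I-\Phi)\big)^{-1}.$$
The actions do not affect the chain, so the mean of $g$ is
$$f(\rho)=\sum_{z_{1:h}}w_{z_1}\prod_{i\in J}\Phi(z_i,z_{i+1})\prod_{i\in[h-1]\setminus J}\Phi_\rho(z_i,z_{i+1})\;\mathbb E^\pi[g\mid z_{1:h}].$$

In the maximum absolute row-sum norm, $\|I-\Phi\|\le2p$. The closed form of $\Phi_\rho$ is therefore analytic for complex $|\rho|\le25$, where its norm is at most $1/(1-50p)\le e^{100p}$. On this disk, $|f|\le M:=e^{100ph}$. Moreover $\Phi_{-1}=I$, so $f(-1)=P_J^\pi(g)$.

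Let $l_0,\dots,l_m$ be the Lagrange weights that recover the value at $-1$ of a polynomial of degree $m$ from its values at $0,1/m,\dots,1$. They satisfy
$$\sum_i|l_i|\le\sum_i\frac{(2m)^m}{i!\,(m-i)!}\le(4e)^m\le11^m.$$
By Cauchy's estimates, $f$ is within $M25^{-m}/24$ of its degree-$m$ Taylor polynomial on $[-1,1]$. Hence
$$\Big|f(-1)-\sum_il_if(i/m)\Big|\le(1+11^m)\,M25^{-m}/24\le M2^{-m}.$$
Take $m=\lceil\log_2(2M/\xi)\rceil$, and estimate each $f(i/m)$ within $\xi/(2\cdot11^m)$ by sample means. Each session has expected length at most $2h$. Hoeffding's inequality and a union bound give the claim. ∎

Lemma 5 provides means but not likelihoods, so we replace Bayes' rule by elimination.

**Lemma 6.** *Consider Algorithm 1 with horizon $h\ge2$ and parameter $\lambda$. From $\mathrm{poly}(e^{ph},h,L,C,1/\lambda,\log(1/\delta))$ rounds in expectation, with probability at least $1-\delta$, one can find an admissible $Q$ and an $L$-prior $\hat P$ such that both $P$ and $\hat P$ match $Q$.*

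*Proof.* Let $\xi=\gamma/7$, and take $\mathcal M$ for horizon $h$ with $\zeta=\xi/2$. To *filter by $\pi$*, use Lemma 5 to estimate $P^\pi(g)$ within $\xi$ for all $g=\mathrm{sign}(R^\pi-R'^\pi)$ with $R,R'\in\mathcal M$. Then delete each candidate whose prediction differs from some estimate by more than $2\xi$. If the estimates are accurate, $P'$ survives, and any two survivors satisfy $\|R^\pi-R'^\pi\|_1\le4\xi$.

First filter by $UU$, after which every mixture of survivors is admissible. Then repeat the following pass: let $Q$ be the uniform mixture of the current candidates, and filter by every design of $Q$. Stop when a pass deletes less than a fraction $\xi$ of the candidates. This takes at most $1+\xi^{-1}\log|\mathcal M|$ passes.

After the last pass, each survivor is within $4\xi+2\xi$ of $Q$ on every design. By (2), $P$ is within $7\xi=\gamma$. Return any survivor as $\hat P$. A union bound over the polynomially many calls to Lemma 5 completes the proof. ∎

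**Proof of Theorem 3.** Generate the chain as follows. Include each $i\in[H-1]$ in a set $J$ independently with probability $p$. Move by $\Lambda$ after the rounds in $J$, and stay fixed otherwise. The set $J$ cuts the session into $|J|+1$ segments.

*Part (i).* Let $h=\min\{H,\lceil p^{-1}\log(4H/\epsilon)\rceil\}$, so that $e^{ph}=O(H/\epsilon)$. By Lemma 6 and Corollary 1, polynomially many rounds yield a $\hat P$ with $\|\hat P^\pi-P^\pi\|_1\le\epsilon/(2H)$ for all policies of length at most $h$.

Compare the true process with the one that uses $\hat P$ and the same $p$. Some segment is longer than $h$ with probability at most $\epsilon/4$. Given any other $J$, the segments have independent latent states, so we can replace $P$ by $\hat P$ one segment at a time. Each replacement changes the law of any policy by at most $\epsilon/(2H)$ in $\ell_1$. The two processes are therefore within $\epsilon/2+2\cdot\epsilon/4=\epsilon$ under every policy, and an optimal policy for the second is $\epsilon$-optimal for the first.

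*Part (ii).* Apply Lemma 6 with horizon $H+1$, so that Lemma 1 covers all lengths up to $H$. Take $\lambda=(KLHS)^{-cS}$ for a constant $c$. Then $d=O(cLS\log(KLHS))$. For a large enough absolute $c$, Lemma 1(ii) gives
$$Sd^{2S}\|\mathcal E\|_P\le e^{-S}\le\epsilon/8.$$
A Chernoff bound gives $\Pr(|J|\ge S)\le e^{(e-1)pH-S}\le\epsilon/8$.

Fix a policy $\pi$, a set $J$ with $k\le S$ segments of lengths $j_1,\dots,j_k$, and latent states $z_1,\dots,z_k$ on these segments. Apply Lemma 1(i) to the segments from first to last. Each approximating measure has $\ell_1$ norm at most $d^2$. So the conditional value of $\pi$ is within $d^{2S}\sum_i\mathcal E(\theta_{z_i})$ of
$$\sum_{\mathbf b\in B_{j_1}\times\dots\times B_{j_k}}c^\pi_{J,\mathbf b}\prod_{i=1}^kb_i(\theta_{z_i}),$$
where the coefficients $c^\pi_{J,\mathbf b}\in[-1,1]$ are known and do not depend on the states. Since $w\Lambda=w$, each $z_i$ has law $w$ given $J$. The mean error is thus at most $\epsilon/8$.

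Let $(\pi_{\mathbf b},g_{\mathbf b})$ be the concatenation of the tests $b_1,\dots,b_k$. Expanding $p\Lambda=\Phi+(p-1)I$ at each element of $J$ gives
$$\Pr(J)\;\mathbb E\Big[\prod_ib_i(\theta_{z_i})\,\Big|\,J\Big]=(1-p)^{H-1-|J|}\sum_{J'\subseteq J}(p-1)^{|J\setminus J'|}\,P_{J'}^{\pi_{\mathbf b}}(g_{\mathbf b}).$$
Hence $V(\pi)$ is within $\epsilon/4$ of a known linear combination of the quantities $P_{J'}^{\pi_{\mathbf b}}(g_{\mathbf b})$. The combination has at most $(2Hd^2)^S$ terms, with coefficients in $[-1,1]$, and the quantities do not depend on $\pi$.

Estimate each quantity within $\epsilon/(4(2Hd^2)^S)$ by Lemma 5. This estimates the values of all policies within $\epsilon/2$, so a maximizer of the estimate is $\epsilon$-optimal. Since $e^{p(H+1)}$ and $1/\epsilon$ are at most $e^S$, the total cost is as claimed. ∎

## D Proofs for Latent MDPs

**Proof of Theorem 4.** We prove an analogue of Corollary 1 that does not need admissibility. An observation is now $y=(x,a,r,x')$, and there are $Y=|\mathcal X|^2K|\mathcal R|$ of them. Let $\theta(y)$ be the probability of $(r,x')$ given $(x,a)$ at the step in question. At the end of a rollout, $x'$ is the start state. Let $\ell=\lfloor k/2\rfloor m$. Two tests of length at most $\ell$ can be multiplied within one episode, by padding the first to $\ell$ steps.

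*Designs.* Let $\mathcal T_{h,x}$ consist of the tests of length $h$ whose statistic vanishes unless the history ends in state $x$. For $1\le h\le\ell$, build a list $F_{h,x}$ from $\mathcal T_{h,x}$ as in step 1 of Algorithm 1. Let $F_{0,x}$ be $(1)$ at the start state and empty elsewhere. Write $F_h$ for the list at the start state.

Let $F_h^+$ contain the policies in all $F_{h,x}$, and the policies in all $F_{h-1,x}$ followed by any one fixed action. The designs are $F_h^+F_h^+$ for $1\le h\le\ell$, with padding as above, together with $F_\ell F_\ell F_{H-2\ell}$. Note that $H-2\ell\in\{0,m\}$. There are polynomially many designs.

*Error propagation.* Let the $L$-prior $P$ match $Q$. Lemma 2 holds for each list, with the same proof. Define $\Pi_ht$ by splitting the statistic of $t$ according to the final state, projecting each part on its own list, and summing. Then $\|t-\Pi_ht\|_Q\le|\mathcal X|\sqrt\lambda$. Define $\eta_h$ and $\eta$ as in Appendix A.

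This time we split off the last step. A test $t=(\pi,g)$ of length $h$ satisfies $t(\theta)=\sum_y\theta(y)t_y(\theta)$, where $t_y\in\mathcal T_{h-1,x}$ has policy $\pi$ and statistic $\mathbf 1[\tau\text{ ends in }x]\,\pi(a\mid\tau)\,g(\tau y)$. Put
$$s_t(\theta)=\sum_y\theta(y)\,\Pi_{h-1}t_y(\theta)-\Pi_ht(\theta).$$
Then
$$(t-\Pi_ht)(\theta)=s_t(\theta)+\sum_y\theta(y)\,(t_y-\Pi_{h-1}t_y)(\theta).$$
For any fixed $\theta_0$, the combination $t'=\sum_y\theta_0(y)t_y$ is a test of length $h-1$, because its statistic is an average of values of $g$. At $\theta=\theta_0$, the last sum equals $(t'-\Pi_{h-1}t')(\theta_0)$. Hence (4) holds.

The same identity gives $\|s_t\|_Q\le2Y\sqrt\lambda$. Also, $s_t$ is a combination of at most $2Yd$ tests with policies in $F_h^+$ and coefficients in $[-1,1]$. Indeed, for $\phi\in F_{h-1,x}$, the function $\theta(y)\phi(\theta)$ is obtained by running $\phi$, playing $a$, and multiplying the statistic by the indicator of $(r,x')$. So
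$$\|s_t\|_P^2\le4Y^2\lambda+4Y^2d^2\gamma\le6Y^2d\lambda.$$
Taking the supremum over $t$ and summing over $h$, as in Appendix A, gives $\|\eta\|_P\le2HYd\sqrt\lambda$.

*Conclusion.* Split an episode into blocks of lengths $\ell$, $\ell$ and $H-2\ell$. Each block begins and ends at the start state, so (5) applies to it. Replace the blocks in order. The law of any policy is then within $(1+\sqrt d+d)\,\eta(\theta)\le3d\,\eta(\theta)$ of a sum of at most $d^3$ terms $\phi(\theta)\phi'(\theta)\phi''(\theta)\,\nu$ with $\|\nu\|_1\le1$. Each product $\phi\phi'\phi''$ is a test on a design. If two $L$-priors $P$ and $\hat P$ match $Q$, it follows that
$$\|P^\pi-\hat P^\pi\|_1\le12HYd^2\sqrt\lambda+2d^3\gamma\quad\text{for all }\pi.$$
An inverse-polynomial $\lambda$ makes this at most $\epsilon$.

Build $\mathcal M$ by rounding the weights and the kernels as in Appendix B. Run steps 2 and 3 of Algorithm 2 with $\mathcal V=\mathcal M$ and $n\ge4\beta N/\gamma^2$, where $N$ bounds the number of designs. As in the proof of Theorem 2, with probability at least $1-\delta$ both $P$ and $\hat P$ match some $Q_k$. ∎

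## E Proofs for Fixed Logging

**Proof of Theorem 5.** Let $q=1/(16H)$. The actions are $L$ *probes* and two *bets*, labeled $0$ and $1$. An instance is given by a set $\mathcal I$ of $m$ probes and a bit $\sigma$. The latent state $z$ is uniform on $\{0,1\}^{\mathcal I}$.

A probe $i\in\mathcal I$ pays $qz_i/16$, and the other probes pay $0$. The correct bet is $c=\sigma\oplus\bigoplus_{i\in\mathcal I}z_i$. It pays a Bernoulli reward with mean $q$, and the other bet pays $0$.

*No policy is good for both values of $\sigma$.* Fix $\mathcal I$. A policy that knows the instance can probe $\mathcal I$ and then bet correctly, so the optimal value is at least $3q/4$.

Now fix any policy and draw $\sigma$ uniformly, which makes $c$ uniform and independent of $z$. Couple its run with a run in which bets never pay. In the latter, each round contains a correct bet with probability at most $1/2$. The two runs differ with probability at most $qH=1/16$. The value averaged over $\sigma$ is therefore at most $q(1/2+1/16)+q/16=5q/8$. So the suboptimalities of the policy on the two instances sum to at least $q/4>2/(200H)$.

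A successful learner must thus distinguish $\sigma=0$ from $\sigma=1$. For every $\mathcal I$, the two laws of its data must have total variation distance at least $1/2$.

*The log rarely depends on $\sigma$.* Call an episode *complete* if it probes all of $\mathcal I$. An incomplete history has the same probability under both values of $\sigma$, because we can flip $\sigma$ together with an unprobed bit.

Draw $\mathcal I$ uniformly, and condition on a history and on which of the probes tried so far belong to $\mathcal I$. By symmetry, the remaining members of $\mathcal I$ are uniform among the untried probes. Each round therefore finds a new member with conditional probability at most $m/(L-H)$. An episode is complete with probability at most
$$\binom Hm\Big(\frac m{L-H}\Big)^m\le\Big(\frac{eH}{L-H}\Big)^m.$$
The logging policies are fixed in advance, so this bound holds for each of the $n$ episodes. For some $\mathcal I$, the total variation distance between the two laws of the data is then at most $n\,(eH/(L-H))^m$. This must be at least $1/2$, which proves the claim. ∎
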